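# Validation without identification: minimax estimation of the relative error of the best sub-model in linear models with correlated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether $k$ out of $p$ covariates suffice is determined by the relative error of the best sub-model of size $k$. Its estimation is studied in the normal linear model without any sparsity assumption, for $k\le p/2$ and with either known error variance or at least $2p$ observations. Over designs with condition number at most $\kappa$, for any fixed $\kappa>1$, the minimax rate for the squared relative error is shown to be $\min\{1,\sqrt{k/R}+\sqrt p/R\}$. Here $R$ is the non-centrality parameter of the full model. The rate contains no logarithmic price for the search over sub-models. For such designs and $\sqrt p\le k=o(p)$, the existence of a good sub-model can therefore be established from data that do not allow one to be found. The estimator rests on Bayes factors computed after artificial effects have been added to the response. Over all designs of full rank the logarithm is shown to be unavoidable when $k\le p^{1-\eta}$ for a fixed $\eta>0$.

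*Key words:* Bayes factor, best subset selection, functional estimation, linear regression, minimax rate, model validation

## 1. Introduction

In many regression problems all covariates have some effect, and one looks for a small sub-model that reproduces most of the mean vector. Following the approach to model validation of Dette and Munk (1998), Min, Holzmann and Czado (2010) proposed to judge a sub-model by its relative error. They derived an asymptotic test for one given sub-model in fixed dimension and used it within backward elimination. The question behind their procedure is how many covariates are needed to reach a prescribed relative error. This question concerns all sub-models of a given size at once.

More specifically, consider the model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is known and has rank $p$, and $\mu:=X\beta\ne0$. For $S\subseteq\{1,\dots,p\}$ let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$, and let $Q_S:=I-P_S$. Set

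$$D(S):=\frac{\|Q_S\mu\|}{\|\mu\|},\qquad D_k:=\min_{|S|\le k}D(S),\qquad R:=\frac{\|\mu\|^2}{\sigma^2}.\tag{2}$$

Thus $k$ covariates suffice at tolerance $t$ if and only if $D_k\le t$. The obvious estimate of $D_k$ uses the best fitting subset. That subset can absorb noise of squared length of order $\sigma^2k\log(ep/k)$, which is also the usual price of sparse estimation (Raskutti et al., 2011).

The quality of a model can be easier to estimate than its parameters. For the full linear model see Dicker (2014) and Kong and Valiant (2018). For sub-models, the closest work is on testing exact sparsity, that is, $D_k=0$. The test of Nickl and van de Geer (2013) pays the price $k\log p$. Carpentier and Verzelen (2019, 2021) showed that it can be lowered to $k/\log p$ when $k\ge p^{1/2+\eta}$, for orthogonal designs and, if $k\log p\le cn$, for independent normal covariates. For correlated covariates with unknown covariance matrix their upper bound remains of order $k\log p$. Chen, De and Servedio (2020) tested the relative distance to sparsity for i.i.d. non-normal covariates.

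For orthogonal covariates $D_k$ depends only on the ordered absolute coefficients, and one can work coordinate by coordinate. For correlated covariates it is the value of a combinatorial optimization problem, and the best sub-model may even contain covariates that are orthogonal to $\mu$. To our knowledge the minimax rate has not been determined in this case.

In this paper we determine it for $k\le p/2$, with $\sigma$ known or $n\ge2p$. Over designs with condition number at most $\kappa\in(1,\infty)$, the rate for $D_k^2$ is

$$\psi(R):=\min\Big\{1,\ \sqrt{\frac kR}+\frac{\sqrt p}{R}\Big\}.\tag{3}$$

No sparsity or other structure is required of $\beta$ or $X'X$. The upper bound comes from a new relation between penalized subset selection and a Kullback–Leibler divergence. The lower bound embeds a decoding problem into a nearly orthogonal design.

Section 2 states the rates for well conditioned and for arbitrary designs. Section 3 compares validation with selection, and Section 4 describes the estimator. Section 5 contains a discussion. All proofs are given in the appendix.

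## 2. Minimax rates for the relative error of the best sub-model

Estimators may be randomized, and $1\le k\le p/2$ throughout. We write $V=O_P(v)$ if for every $\alpha>0$ there is a constant $C$, depending only on $\alpha$ and on $\kappa$ below, such that $P(|V|>Cv)\le\alpha$. Such statements are thus non-asymptotic and uniform in $n,p,k,X,\beta$ and $\sigma$.

### 2.1. Estimation when the design is well conditioned

**Assumption 1.** The ratio of the largest to the smallest eigenvalue of $G:=X'X$ is at most $\kappa$.

Since $D_k$ does not depend on the scales of the columns, it is enough that this holds after rescaling them.

**Theorem 1.**

*(i) Suppose that Assumption 1 holds, and that $\sigma$ is known or $n\ge2p$. Then there is an estimator, not depending on $R$, such that $\hat D_k^2-D_k^2=O_P(\psi(R))$.*

*(ii) For every $\kappa>1$ there is a $c>0$ with the following property. For all $n\ge p\ge2k$ and $R_0>0$ there is a design satisfying Assumption 1 such that, even if $\sigma$ is known, every estimator obeys*

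$$\sup_{\beta:\ R\ge R_0}P\big(|\hat D_k^2-D_k^2|\ge c\,\psi(R_0)\big)\ge1/3.\tag{4}$$

**Remark 1.** Part (i) holds for each design, whereas part (ii) concerns a least favorable one. In orthogonal designs, polynomial approximation often gains logarithmic factors for non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). By part (ii), no such gain over (3) is possible uniformly under Assumption 1, however close $\kappa$ is to one.

For normal random regressors we need neither normal errors nor $n\ge p$.

**Corollary 1.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, where $\Sigma$ is known and has condition number at most $\kappa$. Let the errors be i.i.d. and independent of $X$, with mean zero and unknown finite variance $\sigma^2$. Define $D(S)$ and $D_k$ by (2) with $\Sigma^{1/2}$ in place of $X$, and put $\rho^2:=\beta'\Sigma\beta/(\beta'\Sigma\beta+\sigma^2)$. Then for all $n$ and $p$ there is an estimator with $\hat D_k^2-D_k^2=O_P(\psi(n\rho^2))$.*

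### 2.2. Estimation when the design is arbitrary

Assumption 1 cannot simply be dropped. Let

$$\psi_\infty(R):=\min\Big\{1,\ \sqrt{\frac{k\log(ep)}R}+\frac{\sqrt p}{R}\Big\}.$$

**Theorem 2.**

*(i) Suppose that $\sigma$ is known or $n\ge2p$. For every design of full rank there is an estimator with $\hat D_k^2-D_k^2=O_P(\psi_\infty(R))$, where the constants do not depend on the design.*

*(ii) For every $\eta\in(0,1)$ there are $c>0$ and $p_0$ with the following property. For all $n\ge p\ge p_0$, $k\le p^{1-\eta}$ and $R_0>0$, inequality (4) holds with $\psi_\infty$ in place of $\psi$ for some design of full rank, even if $\sigma$ is known.*

Part (i) is the standard bound for the best fitting subset. Part (ii) shows that it is optimal over all designs.

## 3. Model validation and model selection

Fix tolerances $0\le t_0<t_1\le1$. By Theorem 1 (i), one can decide between $D_k\le t_0$ and $D_k\ge t_1$ with prescribed error probabilities once $R\ge C(k+\sqrt p)$. Exhibiting a good sub-model can require more. The following statement is a version of the usual Fano bound, adapted to the relative error.

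**Proposition 1.** *For every $\kappa\geq1$ and $\eta\in(0,1)$ there is a $c>0$ with the following property. Let Assumption 1 hold, and let $k\le cp$ and $0<R\le ck\log(p/k)$. Then for every selection rule $\hat S$ with $|\hat S|\le k$ there is a $\beta$ with non-centrality $R$ such that*

$$D_k=0\qquad\text{and}\qquad P\big(D(\hat S)^2\ge1-\eta\big)\ge1-\eta.$$

*The same holds in the setting of Corollary 1 with normal errors and $R:=n\beta'\Sigma\beta/\sigma^2$.*

For example, let $\sqrt p\le k=o(p)$ and $k\ll R\ll k\log(p/k)$. For every sequence of designs as in Theorem 1 (i), $D_k$ can then be estimated uniformly consistently. Yet for each selection rule there are parameters for which a perfect sub-model exists and the selected one captures a vanishing fraction of the mean.

## 4. Construction of the estimator

For $y$ in the column space of $X$ and $\lambda\ge0$ put

$$f_y(S):=\|P_Sy\|^2,\qquad F_m(y):=\max_{|S|\le m}f_y(S),\qquad \Phi_\lambda(y):=\max_S\{f_y(S)-\lambda|S|\}.$$

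Since $D_k^2=1-F_k(\mu)/\|\mu\|^2$, the main task is to estimate $F_k(\mu)$.

Let Assumption 1 hold and let $\sigma$ be known. Passing to an orthonormal basis of the column space and rescaling, we may assume the *canonical form*

$$X\in\mathbb R^{p\times p},\qquad 2I\preceq G\preceq2\kappa I,\qquad \sigma^2=1/5.$$

Put $A:=(G-I)^{1/2}$ and $\nu:=A^{-1}X'\mu$. Then $\|A^{-1}X'\|^2\le2$, so the matrix $M$ obtained by stacking $I,I,I$ and $A^{-1}X'$ has $\|M\|^2\le5$. Adding independent $N(0,I-MM'/5)$ noise to $MY$, a familiar splitting device (cf. Rasines and Young, 2023), we obtain independent observations

$$Y_0,\ Y_1,\ Y_2\sim N(\mu,I),\qquad U\sim N(\nu,I).\tag{5}$$

### 4.1. Estimation of the penalized criterion

Let $N$ contain each index independently with probability $\pi:=e^{-\lambda/2}$. Let $B$ have independent standard normal entries on $N$ and zeros elsewhere, and put $W:=AB+Z$ with an independent $Z\sim N(0,I)$. The log Bayes factor of this spike-and-slab model against pure noise is

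$$\ell(y):=\log E\exp\big(\langle AB,y\rangle-\|AB\|^2/2\big).$$

We add the artificial effects $B$ to the data, average over them, and center:

$$\hat\Phi_\lambda(U):=2E_B\,\ell(U+AB)-2E\,\ell(W).\tag{6}$$

**Theorem 3.** *In the canonical form, for all $1\le a\le\lambda$ and with $C$ depending only on $\kappa$,*

*(i)* $\ \Phi_{\lambda+\log(2\kappa)}(\mu)\ \le\ E\hat\Phi_\lambda(U)\ \le\ \Phi_{\lambda-a}(\mu)+C\|\mu\|^2/a$,

*(ii)* $\ \mathrm{Var}\,\hat\Phi_\lambda(U)\le32\kappa\,(\|\mu\|^2+pe^{-\lambda/2})$.

**Remark 2.** The link between spike-and-slab priors and penalties on the model size is classical (George and Foster, 2000). What is new in Theorem 3 is that the bias does not involve $p$. The penalty may be far below $\log p$, where penalized least squares selects large numbers of noise variables.

### 4.2. Estimation for a prescribed model size

Penalized criteria determine only the concave majorant of $m\mapsto F_m(\mu)$. Concavity can fail when many covariates are useful only in combination. We show that there are few such combinations, so that they can be learned from the data. This gives a decomposition $\mu=g+r$, where $g$ is observed and $m\mapsto F_m(r)$ is nearly concave. We then apply (6) to $r$ and divide the $k$ covariates optimally between $g$ and $r$.

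**Theorem 4.** *There is an $a_0$, depending only on $\kappa$, with the following property. For every integer $a\ge\max\{a_0,\,2\log(e+p/k^2)\}$ there is an estimator $\hat F_k$, based on $Y_1,Y_2$ and $U$ in (5), such that*

$$\hat F_k-F_k(\mu)=O_P(ak)\qquad\text{whenever }\|\mu\|^2\le a^2k.$$

Theorem 1 (i) follows by estimating $\|\mu\|^2$ and choosing $a$ from $Y_0$.

## 5. Conclusions and discussion

For well conditioned designs, the relative error of the best sub-model of size $k$ can be estimated consistently when $R\gg k+\sqrt p$. In the worst case over these designs the condition is also necessary. The factor $\log(p/k)$ is needed to identify the relevant covariates, but not to assess how well $k$ covariates can do. For $k\le p^{1-\eta}$, strong collinearity can bring it back.

The results concern statistical accuracy. Our estimator involves sums and maxima over exponentially many sub-models, and we have not tried to make its constants small. For fixed designs the proofs use normality of the errors, and for random designs they use knowledge of $\Sigma$. It remains open whether a few unbounded eigenvalues, as in factor models, can be allowed, and what the optimal rate is for an individual design.

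## Appendix A. Proofs

Sections A.1–A.3 use the canonical form. Constants $C$ depend only on $\kappa$, and also on $\alpha$ when we work on an event of probability $1-\alpha$. We write $x_j$ for the columns of $X$, and $u_J$ for the vector $u$ with its entries outside $J$ set to zero.

We use the following standard facts (see Boucheron et al., 2013). For probability measures $P,Q$, a function $t$ and an event $\mathcal E$,

$$E_Q\,t\le \mathrm{KL}(Q\|P)+\log E_P\,e^t,\tag{A.1}$$

$$Q(\mathcal E)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(\mathcal E))}.\tag{A.2}$$

For a smooth function $h$ of a standard normal vector, the Poincaré inequality states that $\mathrm{Var}\,h\le E\|\nabla h\|^2$. For $h>0$ the logarithmic Sobolev inequality states that $E(h\log h)-Eh\log Eh\le\frac12E(\|\nabla h\|^2/h)$.

A set with at most $\Lambda$ elements has at most $(e\Lambda/x)^x$ subsets of size at most $x$, for $0<x\le\Lambda$. A space of dimension $m$ has a *net* of at most $5^m$ unit vectors $z$ such that $\|u\|\le2\max_z\langle z,u\rangle$ for all its elements $u$.

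Let $b^S(y)$ be the vector supported on $S$ with $Xb^S(y)=P_Sy$. Then

$$\|b^S(y)\|^2\le\|y\|^2/2,\qquad f_y(S)-f_y(S\setminus J)\le2\kappa\,\|b^S(y)_J\|^2.\tag{A.3}$$

The second bound holds because its left side is the squared distance from $P_Sy$ to the span of the columns in $S\setminus J$.

### A.1. Three lemmas

The first lemma shows that a fixed vector has few essentially different projections. The counting is in the spirit of the container argument of Kleitman and Winston (1982).

**Lemma 1.** *Let $y\in\mathbb R^p$.*

*(i) For $m\ge1$ and $a\ge2$ there is a family $\mathcal C_m(y)$ of sets of size at most $m$, with $\log|\mathcal C_m(y)|\le Cm\log^2a$, such that every $S$ with $|S|\le m$ contains a $T\in\mathcal C_m(y)$ with $\|P_Sy-P_Ty\|\le\|y\|/a$.*

*(ii) If $Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}$ for all $z$, then $E\max_{S\ne\emptyset}\langle b^S(y),\xi\rangle^2/|S|\le C\|y\|^2$.*

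*Proof.* We may take $\|y\|=1$. Put $h:=X'y$ and $\varrho:=1-1/(2\kappa)$. For $|S|\le m$ start at $u^0:=0$ and define

$$L_i:=\{j:|(h-Gu^i)_j|>\varrho^i/\sqrt m\},\qquad u^{i+1}:=u^i+\frac1{2\kappa}(h-Gu^i)_{S\cap L_i}.$$

With $S$ in place of $S\cap L_i$, this step would contract the distance to $b^S(y)$ by the factor $1-1/\kappa$. The omitted part of the step has length at most $\varrho^i/(2\kappa)$. By induction, $\|u^i-b^S(y)\|\le\varrho^i$.

It follows that $\|h-Gu^i\|\le6\kappa$ and $|L_i|\le36\kappa^2m\varrho^{-2i}$. The set $L_i$ is determined by $u^i$. Given $u^i$, there are therefore at most $e^{Cm(i+1)}$ possibilities for $S\cap L_i$. As $S$ varies, the first $i$ steps can thus run in at most $e^{Cmi^2}$ ways.

(i) Take $i=\lceil C\log a\rceil$ and $T:=\bigcup_{l<i}(S\cap L_l)$. Since $u^i$ is supported on $T\subseteq S$, we have $\|P_Sy-P_Ty\|\le\|P_Sy-Xu^i\|\le\sqrt{2\kappa}\,\varrho^i\le1/a$.

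(ii) Use $m=|S|$. The increment $u^i-u^{i-1}$ has length at most $2\varrho^{i-1}$ and takes at most $e^{Cmi^2}$ values. Take a union bound over these values and over $m,i\ge1$. For a large constant $C'$ and any $x>0$, with probability at least $1-e^{-x^2/2}$ all increments satisfy

$$|\langle u^i-u^{i-1},\xi\rangle|\le2\varrho^{i-1}(C'i\sqrt m+x).$$

Summation over $i$ gives $|\langle b^S(y),\xi\rangle|\le C(\sqrt{|S|}+x)$ for all $S$. Integrating this tail bound proves the claim. □

The second lemma splits a coefficient vector into nearly orthogonal pieces, such that the large pieces lie in a small family. It adapts the region growing technique of Leighton and Rao (1999).

**Lemma 2.** *For an integer $K\ge1$ and $0<\phi\le1/2$ there is a family $\mathcal D_K(\phi)$ of sets of size at most $K$, with*

$$\log|\mathcal D_K(\phi)|\le CK\log(1/\phi)+\phi^{-1}\log p,$$

*that has the following property. If $u$ is supported on a set $\Omega$ with $|\Omega|\le K$, then $\Omega$ has a partition into pieces $\Omega_i$ such that*

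$$\Big|\,\|Xu\|^2-\sum_i\|Xu_{\Omega_i}\|^2\Big|\le C\phi\|u\|^2,\tag{A.4}$$

*and the union of the pieces with more than $\phi K$ elements belongs to $\mathcal D_K(\phi)$.*

*Proof.* Rescale so that $\|u\|=1$, unless $u=0$. Round the entries towards zero to multiples of $\phi/\sqrt K$. For any partition this changes the left side of (A.4) by at most $8\kappa\phi$, so we work with the rounded vector. For non-empty $T\subseteq\Omega$ put

$$w(T):=|T|+K\|u_T\|^2,\qquad L(T):=\{j:|(Gu_T)_j|>\phi\,w(T)K^{-3/2}\},$$

and let $w(\emptyset):=0$. Then $w(\Omega)\le2K$ and $|L(T)|\le4\kappa^2K^2/(\phi^2w(T))$.

Start a piece $T$ from any unassigned index of $\Omega$. Let $J$ consist of the unassigned indices of $\Omega$ in $L(T)$. If $w(J)>\phi^2w(T)$, add to $T$ an inclusion-minimal subset of $J$ with weight above $\phi^2w(T)$, called a batch, and repeat. Otherwise close the piece and start a new one.

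When $T$ is closed, the set $\Omega'$ of unassigned indices satisfies

$$|u_{\Omega'}'Gu_T|\le2\kappa\|u_J\|\|u_T\|+\|u\|_1\,\phi\,w(T)K^{-3/2}\le(2\kappa+1)\phi\,w(T)/K.$$

Summation over the pieces proves (A.4).

It remains to count the possible unions of large pieces. List their indices in order of entry, increasingly within each batch. The *pattern* is the corresponding list of values $u_j$, with the beginnings of pieces and batches marked. Up to scale, the values form an integer vector of dimension at most $K$ and Euclidean norm at most $\sqrt K/\phi$. Hence there are at most $(C/\phi)^K$ patterns.

Fix a pattern. It determines all the weights. There are at most $p^{1/\phi}$ choices for the starting indices. Consider a batch that is added to a set $T$ of weight $w$, and put $m:=\max\{1,\phi^2w\}\le w$. The batch has at most $2m$ elements and raises the weight by at least $m$. It lies in $L(T)$, which is determined by the pattern and the earlier choices and has at most $4\kappa^2mK^2/(\phi^4w^2)$ elements. The logarithm of the number of choices for the batch is thus at most

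$$4m\log\frac{3\kappa K}{\phi^2w}\le4\int_w^{w+m}\log\frac{6\kappa K}{\phi^2t}\,dt.$$

The integrand is positive on $(0,2K]$. A piece of final weight $w_i>\phi K$ therefore contributes at most four times its integral over $(0,w_i]$, which is at most $4w_i\log(6e\kappa/\phi^3)$. Since $\sum_iw_i\le2K$, the bound follows. □

The third lemma removes from $\mu$ its correlation with a family of directions that may itself depend on the removed part. It combines the boosting argument of Trevisan et al. (2009), the exponential mechanism of McSherry and Talwar (2007), and the control of selection bias by mutual information of Russo and Zou (2016).

**Lemma 3.** *Let $a\ge64$. For each $g\in\mathbb R^p$ let $\mathcal V(g)\subset\mathbb R^p$ be a finite set containing $0$, with $\sum_{v\in\mathcal V(g)}e^{-\|v\|^2/\sqrt a}\le2$. From $Y_1\sim N(\mu,I)$ one can generate a vector $g$ such that $r:=\mu-g$ and*

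$$\Xi:=\max_{v\in\mathcal V(g)}\{2\langle v,r\rangle-5\|v\|^2\}\ \ge0$$

*satisfy $E\|r\|^2\le2\|\mu\|^2+a^{3/2}$ and $E\,\Xi\le128\|\mu\|^2/a+5\sqrt a$.*

*Proof.* Write $Y_1=\mu+Z$, and put $\tau:=\lfloor a/32\rfloor\ge a/64$ and $g_0:=0$. For $0\le t<\tau$ draw $v_t\in\mathcal V(g_t)$ with probabilities proportional to $e^{s_t(v)/\sqrt a}$, where

$$s_t(v):=2\langle v,Y_1-g_t\rangle-4\|v\|^2,$$

and set $g_{t+1}:=g_t+v_t$. Define $r_t$ and $\Xi_t$ from $g_t$ as in the statement, and put

$$V:=\sum_{t<\tau}E\|v_t\|^2,\qquad\zeta_t:=\max_{v\in\mathcal V(g_t)}\{2|\langle v,Z\rangle|-\|v\|^2\}.$$

The trajectory $\omega=(v_t)_{t<\tau}$ takes finitely many values. The gradient of $\log P(\omega\mid Y_1)$ with respect to $Y_1$ is

$$\frac2{\sqrt a}\sum_{t<\tau}\big(v_t-E[v_t\mid Y_1,v_0,\dots,v_{t-1}]\big).$$

This is a sum of martingale differences, so its second moment is at most $4V/a$. Apply the logarithmic Sobolev inequality to $P(\omega\mid\cdot)$ and sum over $\omega$. It follows that the mutual information between $\omega$ and $Z$ is at most $2V/a$.

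If $\omega$ and $Z$ were independent, we would have $Ee^{\zeta_t/4}\le\sup_g\sum_{v\in\mathcal V(g)}2e^{-\|v\|^2/8}\le4$. Hence (A.1) gives $E\zeta_t\le8V/a+6$.

Condition on $Y_1$ and the earlier draws. The entropy of $v_t$ equals $\log\sum_ve^{s_t(v)/\sqrt a}-Es_t(v_t)/\sqrt a$. By the assumption on $\mathcal V(g_t)$ it is at most $E\|v_t\|^2/\sqrt a+\log2$. Therefore

$$E\big[s_t(v_t)+\|v_t\|^2\big]\ge\max_vs_t(v)-\sqrt a\ge\Xi_t-\zeta_t-\sqrt a.$$

On the other hand,

$$s_t(v_t)+\|v_t\|^2\le2\langle v_t,r_t\rangle-2\|v_t\|^2+\zeta_t=\|r_t\|^2-\|r_{t+1}\|^2-\|v_t\|^2+\zeta_t.$$

Taking expectations and summing, we get for all $t\le\tau$

$$E\|r_t\|^2+\sum_{i<t}\big(E\|v_i\|^2+E\,\Xi_i\big)\le\|\mu\|^2+\frac V2+\frac52\tau\sqrt a.$$

The case $t=\tau$ gives $V\le2\|\mu\|^2+5\tau\sqrt a$, so the right side is at most $2\|\mu\|^2+5\tau\sqrt a$. Take $g:=g_t$ with $t$ uniform on $\{0,\dots,\tau-1\}$. □

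### A.2. Proof of Theorem 3

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $\nu+W$ from that of $W$. The density of $W$ is proportional to $\exp(\ell(y)-\|y\|^2/2)$, and $EW=0$. Hence

$$E\hat\Phi_\lambda(U)=\|\nu\|^2-2\mathcal K.\tag{A.5}$$

Write $f=f_\mu$ and $b^S=b^S(\mu)$. Let $A_S$ consist of the columns of $A$ in $S$, and put $\Sigma_S:=I+A_SA_S'$. Given $N$ we have $W\sim N(0,\Sigma_N)$. Since $I+A_S'A_S=G_{SS}$ and $A\nu=X'\mu$, the Woodbury identity gives

$$v^S:=\Sigma_S^{-1}\nu=\nu-Ab^S,\qquad\langle v^S,\nu\rangle=\|\nu\|^2-f(S).\tag{A.6}$$

*First inequality in (i).* Fix $S$. The law of $W$ dominates $\pi^{|S|}$ times the mixture over $N$ of the laws $N(0,\Sigma_{N\cup S})$. By joint convexity of the divergence,

$$2\mathcal K\le\lambda|S|+E\Big[\nu'\Sigma_{N\cup S}^{-1}\nu+\mathrm{tr}(\Sigma_{N\cup S}^{-1}\Sigma_N)-p+\log\frac{\det\Sigma_{N\cup S}}{\det\Sigma_N}\Big].$$

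The quadratic form is at most $\nu'\Sigma_S^{-1}\nu$, and the trace is at most $p$. Adding an index $j$ multiplies the determinant by at most $G_{jj}\le2\kappa$. Thus

$$2\mathcal K\le\|\nu\|^2-f(S)+(\lambda+\log(2\kappa))|S|.$$

With (A.5) this proves the first inequality. The choice $S=\emptyset$ also gives $\mathcal K\le\|\nu\|^2/2\le\|\mu\|^2$.

*Second inequality in (i).* We apply (A.1) to

$$t(y):=\min_S\{\langle v^S,y-\nu\rangle+a|S|/4\}.$$

The entries of $B$ satisfy $Ee^{xB_j}\le e^{x^2/2}$, so Lemma 1 (ii) applies to $AW/(3\kappa)$. By (A.6),

$$E\,t(\nu+W)=-E\max_S\{\langle b^S,AW\rangle-a|S|/4\}\ge-C\|\mu\|^2/a.\tag{A.7}$$

Next we bound $Ee^{t(W)}$. Put $c^S:=X'Q_S\mu$. This vector vanishes on $S$, agrees with $Av^S$ outside $S$, and has $\|c^S\|^2\le2\kappa\|\mu\|^2$. For every $S\subseteq N$, (A.6) gives

$$E[e^{t(W)}\mid N]\le\exp\Big(\frac{f(S)-\|\nu\|^2}2+\frac{a|S|}4+\frac12\sum_{j\in N}(c^S_j)^2\Big).\tag{A.8}$$

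We now choose $S$ depending on $N$. Let $L(S):=\{j:|c_j^S|>1\}$, which is disjoint from $S$ and has at most $2\kappa\|\mu\|^2$ elements. Define $S_0:=\emptyset$ and $S_{i+1}:=S_i\cup(N\cap L(S_i))$. Then

$$f(S_{i+1})-f(S_i)\ge\|P_{N\cap L(S_i)}Q_{S_i}\mu\|^2\ge\frac1{2\kappa}\sum_{j\in N\cap L(S_i)}(c_j^{S_i})^2.$$

Since $f\le\|\mu\|^2$, the last sum is at most $2\kappa\|\mu\|^2/a$ for some $i<\lceil a\rceil$. We use this $S_i$ in (A.8).

It belongs to the non-random family $\mathcal S$ of sets that can be reached from $\emptyset$ by $\lceil a\rceil$ steps of the form $S\mapsto S\cup J$, with $J\subseteq L(S)$ possibly empty. Summing over one step at a time gives

$$\sum_{S\in\mathcal S}e^{-a|S|/4}\le\exp\big(2\kappa\lceil a\rceil e^{-a/4}\|\mu\|^2\big)\le e^{C\|\mu\|^2/a}.$$

For fixed $S$, independence and the bound $e^{x/2}-1\le x$ on $[0,1]$ give

$$E\Big[\mathbf 1\{S\subseteq N\}\exp\Big(\frac12\sum_{j\in N\setminus L(S)}(c_j^S)^2\Big)\Big]\le\pi^{|S|}e^{\pi\|c^S\|^2}\le e^{-\lambda|S|/2+C\|\mu\|^2/a},$$

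where we used $\pi\le e^{-a/2}$. Combining these bounds, we obtain

$$Ee^{t(W)}\le e^{-\|\nu\|^2/2+C\|\mu\|^2/a}\sum_{S\in\mathcal S}e^{\{f(S)-(\lambda-a)|S|\}/2}\,e^{-a|S|/4}\le\exp\Big(\frac{\Phi_{\lambda-a}(\mu)-\|\nu\|^2}2+\frac{C\|\mu\|^2}a\Big).$$

By (A.1) and (A.7), $2\mathcal K\ge\|\nu\|^2-\Phi_{\lambda-a}(\mu)-C\|\mu\|^2/a$. With (A.5) this is the claim.

*Part (ii).* We have $\nabla\ell(y)=A\bar B(y)$, where $\bar B(y):=E[B\mid W=y]$. The Poincaré and Jensen inequalities give $\mathrm{Var}\,\hat\Phi_\lambda(U)\le8\kappa E\|\bar B(\nu+W)\|^2$. By Jensen's inequality again,

$$Ee^{\|\bar B(W)\|^2/4}\le Ee^{\|B\|^2/4}=\big(1+\pi(\sqrt2-1)\big)^p\le e^{\pi p}.$$

Hence (A.1) yields $E\|\bar B(\nu+W)\|^2\le4(\mathcal K+\pi p)\le4(\|\mu\|^2+\pi p)$. □

### A.3. Proof of Theorem 4

For $Z\sim N(0,I)$, Lemma 1 (ii) and a union bound for $\chi^2$ variables give, respectively,

$$\max_{|S|\le k}|\langle P_Sy,Z\rangle|=O_P(\|y\|\sqrt k),\qquad\max_{|S|\le k}\|P_SZ\|^2=O_P(k\log(ep)).\tag{A.9}$$

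If $10a\ge\log(ep)$, the estimator $F_k(Y_2)$ therefore has the required accuracy. Otherwise $2\log(p/k^2)\le a<\log(ep)/10$. For large $a_0$ this forces $p$ to be large and $k\ge p^{1/3}\ge\log^5(ep)$. So we may assume that

$$a^4\log(ep)\le k,\qquad pe^{-a/2}\le k^2.\tag{A.10}$$

*Step 1: The decomposition $\mu=g+r$.* For $g\in\mathbb R^p$ and $T\in\mathcal C_k(g)$ let

$$L_T:=\{j:|x_j'Q_Tg|>\|g\|/(a\sqrt k)\},$$

so that $|L_T|\le2\kappa a^2k$. For each integer $K$ with $k\le K\le p$, let $\mathcal J_K(g)$ consist of

- the members of $\mathcal D_K(a^{-4})$,
- the members of $\mathcal C_k(g)$,
- all subsets of size at most $K$ of the sets $L_T$, $T\in\mathcal C_k(g)$.

For each $J\in\mathcal J_K(g)$ fix a net in the space of vectors supported on $J$. For each $z$ in this net put $\tilde z:=(X')^{-1}z$, which has length at most one. For each $T'\in\mathcal C_K(\tilde z)$ with $P_{T'}\tilde z\ne0$, rescale $P_{T'}\tilde z$ to length $\sqrt{aK}$. Let $\mathcal V(g)$ consist of $0$ and all these vectors, for all $K$.

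By Lemmas 1 and 2 and (A.10), each $K$ contributes at most $\exp(CK\log^2a)$ vectors. For large $a_0$ we have $\sum_{K\ge1}\exp(CK\log^2a-K\sqrt a)\le1$, so Lemma 3 applies. Let $g$ be the vector it generates from $Y_1$. By Markov's inequality, with probability at least $1-\alpha$,

$$\|r\|^2+\|g\|^2\le Ca^2k,\qquad\Xi\le Cak.\tag{A.11}$$

From now on we condition on a $g$ satisfying (A.11). We claim that

$$\|b^S(r)_J\|^2\le CaK\qquad\text{for }k\le K\le p,\quad|S|\le K,\quad J\in\mathcal J_K(g).\tag{A.12}$$

Indeed, let $z$ be in the net for $J$, and choose $T'\subseteq S$ in $\mathcal C_K(\tilde z)$ by Lemma 1 (i). Then

$$\langle z,b^S(r)\rangle=\langle P_S\tilde z,r\rangle\le\langle P_{T'}\tilde z,r\rangle+\frac{\|r\|}a\le\frac{5aK+\Xi}{2\sqrt{aK}}+\frac{\|r\|}a\le C\sqrt{aK}.$$

*Step 2: Near concavity for $r$.* For $0\le m\le k$ put

$$H_m:=\min_{a\le\lambda\le a^3}\{\Phi_\lambda(r)+\lambda m\}\ \ge0.$$

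We show that there is a set $S$ with

$$f_r(S)-\kappa a^2(|S|-m)_+\ge H_m-Cak,\qquad|S|\le Ck.\tag{A.13}$$

The function being minimized is convex and piecewise linear. At a minimizer $\lambda$ there are therefore sets $S_1,S_2$ attaining $\Phi_\lambda(r)$, with $|S_1|\le|S_2|$, and a $\theta\in[0,1]$ with the following property. The number $\bar m:=(1-\theta)|S_1|+\theta|S_2|$ equals $m$ if $a<\lambda<a^3$, is at most $m$ if $\lambda=a$, and is at least $m$ if $\lambda=a^3$.

Put $\bar f:=(1-\theta)f_r(S_1)+\theta f_r(S_2)$. Since $0\le H_m=\bar f+\lambda(m-\bar m)$, in all three cases

$$\bar f\ge H_m-ak,\qquad\bar m\le m+\|r\|^2/a^3\le m+Ck/a.$$

Moreover $|S_2|\le\|r\|^2/a$. Hence $K:=\max\{k,|S_1\cup S_2|\}$ satisfies $K\le Cak$ and $\theta K\le k+2\bar m\le Ck$.

Apply Lemma 2 with $\phi=a^{-4}$ to $u:=b^{S_2}(r)-b^{S_1}(r)$ and $\Omega:=S_1\cup S_2$. Let $J$ be the union of the large pieces. By (A.12), $\|u_J\|^2\le CaK$. Split $J$ into singletons. This changes the sum in (A.4) by at most $2\kappa\|u_J\|^2$. The resulting partition thus satisfies

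$$\sum_i\|Xu_{\Omega_i}\|^2-\|Xu\|^2\le CaK,\qquad\max_i|\Omega_i|\le\max\{1,K/a^4\}\le Ck/a^3.$$

Independently on each piece, use $S_2$ and the entries of $b^{S_2}(r)$ with probability $\theta$, and otherwise use $S_1$ and the entries of $b^{S_1}(r)$. This gives a random set $S$ and a vector $b$ supported on it. Then

$$Ef_r(S)\ge E\big[2\langle Xb,r\rangle-\|Xb\|^2\big]=\bar f-\theta(1-\theta)\Big(\sum_i\|Xu_{\Omega_i}\|^2-\|Xu\|^2\Big)\ge H_m-Cak.$$

Further, $E|S|=\bar m$ and $\mathrm{Var}|S|\le\theta K\max_i|\Omega_i|\le Ck^2/a^3$. Hence $E(|S|-m)_+\le Ck/a$, and some realization satisfies the first part of (A.13). The second part follows from the first, because $f_r(S)\le Ca^2k$ and $H_m\ge0$.

*Step 3: Dividing the covariates between $g$ and $r$.* Put $e(T):=2\langle P_Tg,\mu\rangle-\|P_Tg\|^2$. We show that

$$\max_{T\in\mathcal C_k(g)}\{e(T)+H_{k-|T|}\}-Cak\ \le\ F_k(\mu)\ \le\ \max_{T\in\mathcal C_k(g)}\{e(T)+F_{k-|T|}(r)\}+Cak.\tag{A.14}$$

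For the right inequality, let $S$ attain $F_k(\mu)$ and note that $f_\mu(S)=e(S)+f_r(S)$. Choose $T\subseteq S$ in $\mathcal C_k(g)$ by Lemma 1 (i). Then

$$|e(S)-e(T)|\le2(\|\mu\|+\|g\|)\|g\|/a\le Cak.$$

By (A.3) and (A.12), $f_r(S)\le f_r(S\setminus T)+Cak\le F_{k-|T|}(r)+Cak$.

For the left inequality, fix $T\in\mathcal C_k(g)$ and take $S$ from (A.13) with $m=k-|T|$. Put $S':=S\setminus L_T$. By (A.3) and (A.12), applied with $J=S\cap L_T$ and $K=\max\{k,|S|\}$, we have $f_r(S')\ge f_r(S)-Cak$. The definition of $L_T$ gives

$$|\langle P_{S'}r,Q_Tg\rangle|\le\sqrt{|S'|}\,\|b^{S'}(r)\|\,\frac{\|g\|}{a\sqrt k}\le Cak.$$

The vector $y:=P_Tg+P_{S'}r$ lies in the span of the columns in $S'':=T\cup S'$. Therefore

$$f_\mu(S'')\ge2\langle y,\mu\rangle-\|y\|^2=e(T)+f_r(S')+2\langle P_{S'}r,Q_Tg\rangle\ge e(T)+f_r(S)-Cak.$$

Finally delete from $S''$ the $(|S''|-k)_+\le(|S|-m)_+$ indices at which $b^{S''}(\mu)$ is smallest in absolute value. By (A.3), the loss is at most

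$$\kappa\|\mu\|^2(|S|-m)_+/k\le\kappa a^2(|S|-m)_+.$$

Together with (A.13) this proves (A.14).

*Step 4: The estimator.* Given $g$, the vector $U_g:=U-A^{-1}X'g$ has law $N(A^{-1}X'r,I)$. So Theorem 3 applies to it with $r$ in place of $\mu$. Let $\Lambda:=\{a,2a,\dots,a^3+a\}$ and define

$$\hat H_m:=\min_{\lambda\in\Lambda}\{\hat\Phi_\lambda(U_g)+\lambda m\},\qquad\hat F_k:=\max_{T\in\mathcal C_k(g)}\big\{2\langle P_Tg,Y_2\rangle-\|P_Tg\|^2+\hat H_{k-|T|}\big\}.$$

By Theorem 3 (ii), (A.10) and (A.11), the variances of the $\hat\Phi_\lambda(U_g)$, $\lambda\in\Lambda$, sum to at most $C(a^4k+pe^{-a/2})\le Ck^2$. Hence their largest deviation $\Delta$ from their means is $O_P(k)$.

For each $\lambda^*\in[a,a^3]$, the grid $\Lambda$ contains a point of $[\lambda^*+a,\lambda^*+2a]$. Also $\Phi_\lambda(r)$ is non-increasing in $\lambda$ and is at least $F_m(r)-\lambda m$. Thus Theorem 3 (i) gives, for all $m\le k$,

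$$F_m(r)-k\log(2\kappa)-\Delta\ \le\ \hat H_m\ \le\ H_m+Cak+\Delta.$$

By (A.9), the first two terms in $\hat F_k$ equal $e(T)+O_P(ak)$ uniformly in $T$. Now (A.14) yields $\hat F_k-F_k(\mu)=O_P(ak)$. □

### A.4. Proofs of the upper bounds

*Proof of Theorem 1 (i).* First let $\sigma$ be known, and use (5). The statistic $\hat F:=\|Y_0\|^2-p$ satisfies $\hat F-\|\mu\|^2=O_P(\|\mu\|+\sqrt p)$. If $\hat F\le0$, put $\hat D_k^2:=0$. Otherwise apply Theorem 4 with

$$a:=\Big\lceil\max\Big\{a_0,\ 2\log(e+p/k^2),\ \sqrt{2\hat F/k}\Big\}\Big\rceil,$$

and let $\hat D_k^2$ be $1-\hat F_k/\hat F$, truncated to $[0,1]$.

Fix $\alpha$. We may assume that $\|\mu\|^2\ge C(k+\sqrt p)$ with a large $C$, since otherwise $\psi(R)$ is bounded away from zero. Then $\|\mu\|^2/2\le\hat F\le2\|\mu\|^2$ with probability at least $1-\alpha$. On this event $\|\mu\|^2\le a^2k$. Since $\log(e+x^2)\le1+x$ for $x\geq0$, we also have $ak\le C(\|\mu\|\sqrt k+\sqrt p)$. Theorem 4, applied conditionally on $Y_0$, proves the claim.

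Now let $\sigma$ be unknown and $n\ge2p$. The residual mean square $\hat\sigma^2$ is independent of the projection of $Y$ onto the column space, and $s:=\sigma^2/\hat\sigma^2$ satisfies $\log s=O_P(p^{-1/2})$. Apply the estimator for unit variance to the projection of $Y/\hat\sigma$. Given $\hat\sigma$, this projection has law $N(\mu/\hat\sigma,sI_p)$. Its divergence from $N(\mu/\hat\sigma,I_p)$ is $p(s-1-\log s)/2=O_P(1)$. Under the latter law, $D_k$ is unchanged and the non-centrality is $sR$. By (A.2), the bound $O_P(\psi(R))$ carries over. □

*Proof of Corollary 1.* Let $\mu:=\Sigma^{1/2}\beta$, $u:=\mu/\|\mu\|$ and $\zeta:=X\Sigma^{-1/2}u$, so that $Y=\|\mu\|\zeta+\epsilon$. With an independent $Z\sim N(0,I_p)$ put

$$\tilde Y:=\Sigma^{-1/2}X'Y/\|Y\|+Z.$$

Given $(\zeta,\epsilon)$, this vector has law $N(\tau u,2I-uu')$, where $\tau:=\zeta'Y/\|Y\|$. Its density is at most $\sqrt2$ times that of $N(\tau u,2I)$. Theorem 1 (i), applied to $\tilde Y$ with design $\Sigma^{1/2}$ and variance $2$, thus gives the error $O_P(\psi(\tau^2/2))$.

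Put $v:=\|\mu\|^2+\sigma^2$. Then $\zeta'Y$ has mean $n\|\mu\|$ and variance at most $2nv$, and $E\|Y\|^2=nv$. If $n\rho^2$ exceeds a large constant, it follows that $\tau^2\ge n\rho^2/C$ with probability at least $1-\alpha$. Otherwise the claim is trivial. □

*Proof of Theorem 2 (i).* Let $\sigma=1$ and project $Y$ onto the column space. The second bound in (A.9) holds for every design. Hence $F_k(Y)^{1/2}-F_k(\mu)^{1/2}=O_P(\sqrt{k\log(ep)})$. Use $\hat F_k:=F_k(Y)$ and $\hat F:=\|Y\|^2-p$, and form $\hat D_k^2$ as above. We may assume $R\ge C(k\log(ep)+\sqrt p)$, and then the claim follows. Unknown $\sigma$ is handled as before. □

### A.5. Proofs of the lower bounds

Let $\sigma=1$. Suppose that two priors on $\beta$ give laws of $Y$ within total variation distance $1/10$. Suppose also that $D_k^2\le x$ under the first and $D_k^2\ge x+\varepsilon$ under the second, each with probability at least $9/10$. Comparing an estimator with $x+\varepsilon/2$ shows that, for some $\beta$ in the supports, it errs by at least $\varepsilon/2$ with probability at least $0.35$. We call $\varepsilon$ the gap.

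Our main priors hide a coset of a linear code in the noise, an idea that goes back to Wyner (1975).

**Lemma 4.** *Let $y$ be uniform on a coset of a subspace $\mathcal L\subseteq\mathbb F_2^d$, and put $\xi_i:=(-1)^{y_i}$. For $0\le s\le1$ let $Q$ be the law of $s\xi+Z$, where $Z\sim N(0,I_d)$ is independent of $y$. Let $Q_0$ be the corresponding law for $y$ uniform on $\mathbb F_2^d$. Then, with $|x|$ denoting Hamming weight,*

$$\chi^2(Q\|Q_0)\le\sum_{0\ne x\in\mathcal L^\perp}(2s^2)^{|x|}.$$

*Proof.* The density of $y$ with respect to the uniform law is $\sum_{x\in\mathcal L^\perp}\pm\prod_{i:x_i=1}\xi_i$. Taking the conditional expectation given the observation $V$, we see that

$$\frac{dQ}{dQ_0}(V)=\sum_{x\in\mathcal L^\perp}\pm\prod_{i:x_i=1}\tanh(sV_i).$$

Under $Q_0$ the factors are independent and centered, with second moments at most $s^2(1+s^2)\le2s^2$. □

*Proof of Theorem 1 (ii).* It is enough to treat the two terms of $\psi$ separately.

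*The term $\sqrt p/R_0$.* We follow Baraud (2002). In an orthonormal design compare $\beta=(\sqrt{R_0},0,\dots,0)'$ with $\beta=(\sqrt{R_0},\pm\tau,\dots,\pm\tau)'$. Here the signs are independent and uniform, and $(p-1)\tau^2=c\min\{R_0,\sqrt p\}$ with a small $c$. The $\chi^2$ divergence is $\cosh^{p-1}(\tau^2)-1\le e^{c^2}-1$. Since $k\le p/2$, the gap is at least $(c/4)\min\{1,\sqrt p/R_0\}$.

*The term $\sqrt{k/R_0}$.* Put $M:=\sqrt{R_0/k}$ and $\delta:=c\min\{1,1/M\}$, with $c=c(\kappa)$ small. We need a gap of order $\delta$.

If $k$ is below an absolute constant, take an orthonormal design and $\beta=M(1,\dots,1,t,0,\dots,0)'$ with $k$ ones and $t\in\{1-\delta,1\}$. The two means are at distance at most $c$, and $D_k^2=t^2/(k+t^2)$. This gives the required gap.

Now let $k$ be large, and put $q:=\lfloor k/10\rfloor$ and $l:=\lfloor\log_{17}q\rfloor$. Take an edge-maximal simple graph on $q$ vertices with degrees at most $17$ and no cycle shorter than $l$. By maximality, any two vertices of degree below $17$ are within distance $l-2$. There are thus at most $17^{l-1}\le q/17$ such vertices, and the number $d$ of edges satisfies $8q\le d\le8.5q$.

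Label the first $q+d\le k$ covariates by the vertices and edges. Define $L\in\mathbb R^{d\times p}$ by

$$(Lz)_e:=z_i+z_j-2z_e\qquad\text{for }e=\{i,j\}.$$

Its absolute row and column sums give $\|L\|^2\le4\cdot17=68$. Choose $X$ with $G=I+\delta L'L$. Assumption 1 holds if $68c\le\kappa-1$.

Let $\mathbf 1$ be the indicator vector of the first $2k$ covariates, so that $L\mathbf 1=0$. For $y\in\{0,1\}^d$ put

$$\beta:=MG^{-1}(\mathbf 1+\delta L'y).$$

Then $\|\mu\|^2=M^2(2k+\delta^2y'LG^{-1}L'y)$, which is at least $R_0$ and equals $2kM^2(1+O(\delta^2))$. Since $G_{SS}^{-1}=I-\delta(L'L)_{SS}+O(\delta^2)$ in operator norm, we have, with $z:=\mathbf 1_S$,

$$f_\mu(S)/M^2=\|z\|^2+\delta\big(\|y\|^2-\|Lz-y\|^2\big)+O(\delta^2k)$$

uniformly in $S$. Any set of labelled covariates can be completed to size $k$ by unlabelled ones among the first $2k$, without changing $Lz$. Hence

$$D_k^2=\frac12-\frac{\delta}{2k}\,\Gamma(y)+O(\delta^2),\qquad\Gamma(y):=\|y\|^2-\min_{z\in\{0,1\}^p}\|Lz-y\|^2,\tag{A.15}$$

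with absolute implied constants.

Let $\mathcal L$ be the space of cuts, that is, of vectors with $y_e=z_i+z_j \bmod 2$ for some $z$. Under the first prior $y$ is uniform on $\mathcal L$, and under the second it is uniform on $\{0,1\}^d$. In both cases its entries are uniform and pairwise independent. So $0.49d\le\|y\|^2\le0.51d$ with probability tending to one as $k\to\infty$.

Under the first prior the minimum in (A.15) is zero: take $z_e=z_iz_j$. In general, by parity, it is at least the Hamming distance from $y$ to $\mathcal L$. Under the second prior, Hoeffding's inequality shows that this distance exceeds $d/4$ with probability at least $1-2^qe^{-d/8}\ge1-(2/e)^q$. So with high probability $\Gamma(y)\ge0.49d$ under the first prior and $\Gamma(y)\le0.26d$ under the second. For small $c$ the gap is of order $\delta$.

Finally, $\mu$ is an affine function of $\xi=((-1)^{y_e})_e$, and its linear part has norm at most $5M\delta\le s:=1/100$. Thus $Y$ can be simulated from $s\xi+Z$ by an affine map and additional noise, in the same way under both priors. The elements of $\mathcal L^\perp$ are the edge-disjoint unions of cycles, and there are at most $q17^j$ cycles of length $j$. Since $2s^2\le17^{-3}$ and $q<17^{l+1}$, Lemma 4 bounds the $\chi^2$ divergence by

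$$\exp\Big(\sum_{j\ge l}q\,17^{-2j}\Big)-1\to0\qquad\text{as }k\to\infty.\qquad\square$$

*Proof of Theorem 2 (ii).* The term $\sqrt p/R_0$ was treated above. Put $m:=\lfloor\log_2(p/k)\rfloor$ and $d:=400m$. Draw a uniform binary $(m+1)\times d$ matrix, and let $\mathcal L$ be the span of its first $m$ rows. For a small absolute constant $c_0$ and large $m$, the following two properties hold together with positive probability.

- Every non-trivial combination $y$ of the rows has $|\sum_i(-1)^{y_i}|\le d/10$. The failure probability is at most $2^{m+2}e^{-2m}$.
- All non-zero elements of $\mathcal L^\perp$ have weight above $c_0d$. Indeed, at most $2^{m/2}$ non-zero vectors have smaller or equal weight, and each lies in $\mathcal L^\perp$ with probability $2^{-m}$.

Fix such a matrix, and map $y$ to the unit vector $d^{-1/2}((-1)^{y_i})_i$. Let $\mathcal U_1$ be the image of $\mathcal L$, and $\mathcal U_2$ the image of its translate by the last row. Distinct elements of $\mathcal U_1\cup\mathcal U_2$ have inner products at most $1/10$ in absolute value. Let $u_0$ be a unit vector orthogonal to $\mathbb R^d$.

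The design consists of $k$ mutually orthogonal blocks, each with the $2^m$ columns $(u_0+u)/\sqrt2$, $u\in\mathcal U_1$. The remaining columns are orthonormal and orthogonal to the blocks. In each block the mean is $M(u_0+\delta u)$. Here $u$ is drawn uniformly and independently, from $\mathcal U_1$ under the first prior and from $\mathcal U_2$ under the second, and

$$M:=\sqrt{R_0/k},\qquad\delta:=\min\{1/20,\ s\sqrt d/M\}.$$

Since $m\ge\eta\log_2p-1$, we can choose $s=s(\eta)$ so small that $2^d(2s^2)^{c_0d}\le p^{-2}$. By Lemma 4, both laws of $Y$ then have $\chi^2$ divergence at most $(1+p^{-2})^k-1\to0$ from a common law.

Under the first prior, $F_k(\mu)\ge kM^2(1+\delta)^2/2$. Under the second prior, consider one block.

- One column explains at most $M^2(1+\delta/10)^2/2$.
- Two columns have inner product at least $0.45$. They explain at most $M^2(1.45^{-1/2}+\delta)^2<M^2$.
- Three or more columns explain at most $M^2(1+\delta^2)<3M^2/2$.

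Hence $F_k(\mu)\le kM^2(1+\delta/10)^2/2$. Since $\|\mu\|^2=kM^2(1+\delta^2)\geq R_0$, the gap is at least $0.8\delta$. Moreover $\delta\ge c\min\{1,\sqrt{k\log(ep)/R_0}\}$.

To obtain full rank, embed each block in $\mathbb R^{2^m}$ and perturb its columns slightly. The above bounds use only spans of one or two linearly independent columns and the length of the mean. So the gap remains at least $\delta/2$. □

*Proof of Proposition 1.* Scale $X$ so that $2I\preceq G\preceq2\kappa I$. Form $k$ disjoint groups of $q:=\lfloor p/k\rfloor$ indices. Let $b$ be the indicator vector of one uniformly and independently chosen index from each group. Let $\beta$ be the positive multiple of $b$ with non-centrality $R$. The divergence of the law of the data from its law at $\beta=0$ is $R/2$. Hence the mutual information between $b$ and the data is at most $R/2$.

Fix $S$ with $|S|\le k$, and a net in the span of its columns. If $D(S)^2<1-\eta$, then $\|P_SXb\|^2>2\eta k$. So $\langle X'z,b\rangle>\sqrt{\eta k/2}$ for some $z$ in the net.

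The set $L:=\{j:|x_j'z|>\sqrt{\eta/(8k)}\}$ has at most $16\kappa k/\eta$ elements. Indices outside $L$ contribute at most $\sqrt{\eta k/8}$ to $\langle X'z,b\rangle$. By the Cauchy–Schwarz inequality, the number $J$ of chosen indices in $L$ must therefore exceed $\eta k/(16\kappa)$. Independence across the groups gives $Eq^J\le e^{|L|}$. For large $q$ we conclude that

$$P\big(D(S)^2<1-\eta\big)\le5^ke^{16\kappa k/\eta}q^{-\eta k/(16\kappa)}\le q^{-\eta k/(32\kappa)}.$$

Apply (A.2) to the joint law of $(b,\hat S)$ and the product of its marginals. This gives

$$P\big(D(\hat S)^2<1-\eta\big)\le\frac{32\kappa\,(R/2+\log2)}{\eta k\log q}\le\eta$$

if $c$ is small. For random regressors the divergence from $\beta=0$ is again $R/2$, and the rest of the argument applies with $\Sigma^{1/2}$ in place of $X$. □

## References

[1] Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8, 577–606.

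[2] Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

[3] Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

[4] Carpentier, A., Verzelen, N., 2019. Adaptive estimation of the sparsity in the Gaussian vector model. Ann. Statist. 47, 93–126.

[5] Carpentier, A., Verzelen, N., 2021. Optimal sparsity testing in linear regression model. Bernoulli 27, 727–750.

[6] Chen, X., De, A., Servedio, R.A., 2020. Testing noisy linear functions for sparsity. Proc. 52nd ACM Symposium on Theory of Computing. arXiv:1911.00911.

[7] Dette, H., Munk, A., 1998. Validation of linear regression models. Ann. Statist. 26, 778–800.

[8] Dicker, L.H., 2014. Variance estimation in high-dimensional linear models. Biometrika 101, 269–284.

[9] George, E.I., Foster, D.P., 2000. Calibration and empirical Bayes variable selection. Biometrika 87, 731–747.

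[10] Kleitman, D.J., Winston, K.J., 1982. On the number of graphs without 4-cycles. Discrete Math. 41, 167–172.

[11] Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. Advances in Neural Information Processing Systems 31. arXiv:1805.01626.

[12] Leighton, T., Rao, S., 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46, 787–832.

[13] Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

[14] McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. Proc. 48th IEEE Symposium on Foundations of Computer Science, 94–103.

[15] Min, A., Holzmann, H., Czado, C., 2010. Model selection strategies for identifying most relevant covariates in homoscedastic linear models. Computational Statistics and Data Analysis 54, 3194–3211.

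[16] Nickl, R., van de Geer, S., 2013. Confidence sets in sparse regression. Ann. Statist. 41, 2852–2876.

[17] Rasines, D.G., Young, G.A., 2023. Splitting strategies for post-selection inference. Biometrika 110, 597–614.

[18] Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976–6994.

[19] Russo, D., Zou, J., 2016. Controlling bias in adaptive data analysis using information theory. Proc. 19th International Conference on Artificial Intelligence and Statistics, 1232–1240.

[20] Trevisan, L., Tulsiani, M., Vadhan, S., 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. Proc. 24th IEEE Conference on Computational Complexity, 126–136.

[21] Wyner, A.D., 1975. The wire-tap channel. Bell System Tech. J. 54, 1355–1387.
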